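# The Price of Privacy and the Price of Truthfulness for the Core of Public Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget is to be divided among $m$ divisible public items on behalf of $n$ agents. How close to the core can a mechanism come if it must be private, or approximately truthful? Existing mechanisms obtain truthfulness from differential privacy. The best stated core error, due to Kananian, Sujanani, and Zahedi, is $\tilde O((m/\epsilon^2n)^{1/4})$. We determine the optimal error of $(\epsilon,\delta)$-differentially private mechanisms for $\delta\ll1/n$. Up to logarithmic factors, it is
$$\min\left\{\frac{m}{\epsilon n},\ \ \frac1{\sqrt{\epsilon n}}+\frac{\kappa^{1/3}}{(\epsilon n)^{2/3}}\right\},$$
where $\kappa$ is the largest number of items that can be fully funded together. The upper bound holds for smooth concave utilities and is attained in polynomial time for linear ones. The lower bound holds for approval utilities. We then determine the threshold for truthfulness alone: core error $\alpha$ is compatible with asymptotic truthfulness if and only if $\alpha n/\log m\to\infty$. Thus, in the worst case, a private mechanism can reach the asymptotic core with only about $n^2$ items, whereas an asymptotically truthful one can do so with $e^{o(n)}$.

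## 1 Introduction

A public good serves many agents at once, so one allocation must be fair to all of them. In participatory budgeting, for example, a city divides a fixed budget among projects that residents value differently. The *core* requires that no group of agents can do better using its proportional share of the decision. For divisible items, maximizing Nash welfare gives a core outcome.

That outcome can depend sharply on one report. An agent may profit by understating her interest in an item that others will fund anyway, and the published allocation may reveal her preferences. Differential privacy (DP) addresses both problems, because an agent who can barely affect the outcome can barely gain by lying [20].

Fain, Goel, and Munagala [9] first used DP to obtain approximately truthful, approximate core outcomes. Kananian, Sujanani, and Zahedi [16] asked for both errors to vanish as the population grows. Their algorithm, PPGA, has stated core error $O((m\log(1/\delta)/\epsilon^2n)^{1/4})$, under the assumption $m=o(\sqrt n)$.

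This leaves two questions. First, how much fairness does privacy cost? Neither paper gives a lower bound. Lower bounds for private optimization do not transfer directly, since the core contains many outcomes besides the Nash optimum. Second, if the goal is truthfulness, is anything lost by obtaining it through privacy?

### 1.1 Our Contributions

We answer both questions in the model of [16], with the normalization given in Section 2. Let $\kappa\in\{1,\dots,m\}$ bound the number of items that can be fully funded together. For $\alpha,\epsilon,\delta\in(0,1]$, define
$$\Lambda=\log\frac{3mn}{\delta},\qquad n^*=\frac1\epsilon\min\left\{\frac m\alpha,\ \frac{\sqrt{\kappa+1/\alpha}}{\alpha^{3/2}}\right\}.$$
Throughout, $C$ is a sufficiently large absolute constant.

**Theorem 1 (Privacy).**

(a) *If $n\ge C\Lambda^2n^*$, there is an $(\epsilon,\delta)$-DP mechanism that returns an $\alpha$-core outcome with probability at least $1-1/n$. It runs in polynomial time if utilities are linear or the second term attains the minimum in $n^*$.*

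(b) *Let $\alpha\le1/C$, $m\ge C$, $\delta\le1/(Cn)$, and $n\le n^*/C$. There are equal item sizes, consistent with $\kappa$, for which no $(\epsilon,\delta)$-DP mechanism returns an $\alpha$-core outcome with probability at least $1/2$ on every approval profile.*

As long as the optimal error is below a small constant, it therefore has three regimes.

| Regime | Optimal core error, up to powers of $\Lambda$ |
|---|---|
| $m\le\sqrt{\epsilon n}$ | $m/(\epsilon n)$ |
| $\kappa\le\sqrt{\epsilon n}\le m$ | $(\epsilon n)^{-1/2}$ |
| $\sqrt{\epsilon n}\le\kappa$ | $\kappa^{1/3}(\epsilon n)^{-2/3}$ |

**Theorem 2 (Truthfulness).**

(a) *For all item sizes and every $\alpha\in(0,1]$, there is a deterministic mechanism that always returns an $\alpha$-core outcome and is $\eta$-truthful with $\eta=2\sqrt{\log(m+1)/(\alpha n)}$.*

(b) *Let $n,m\ge C$ and $0\le\alpha\le1/C$, and let every item be as large as the budget. If an $\eta$-truthful mechanism returns an $\alpha$-core outcome with probability at least $1-1/C$ on every linear profile, then*
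$$\eta\ge\frac1C\min\left\{1,\frac{\log m}{\alpha n}\right\}.$$

For $m\ge C$ and $\alpha\le 1/C$, asymptotic truthfulness is thus compatible with core error $\alpha$ exactly when $\alpha n/\log m\to\infty$. In particular, it is compatible with the asymptotic core exactly when $\log m=o(n)$. It is incompatible with the exact core even for a constant number of items.

Our main algorithm is a private local search (Sections 3 and 4). Both lower bounds use competition between large blocs of agents, which forces every $\alpha$-core outcome to respond to a minority of about $\alpha n$ agents (Section 5).

## 2 Preliminaries

We first fix the model and give a sufficient condition for the approximate core. We then state the probabilistic tools that we use.

### 2.1 Problem Formulation

Item $j$ has a public size $s_j>0$, and the capacity is $c>0$. We write $|z|$ for the $\ell_1$ norm. The feasible allocations are
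$$\mathcal Z=\{z\in\mathbb R^m_{\ge0}: |z|\le1,\ cz\le s\}.$$
Every set of more than $\kappa$ items has total size greater than $c$. The value $\kappa=m$ is always valid. A vertex of $\mathcal Z$ has at most one partially funded item, so it has at most $\kappa+1$ nonzero coordinates.

Each utility $U_i$ is concave and differentiable, with $U_i(0)=0$. Its gradient lies in $[0,1]^m$ and is $1$-Lipschitz in the Euclidean norm. Any constant bounds on the gradient and the smoothness reduce to these by scaling. The class contains the *linear* utilities $u_i\cdot z$ with $u_i\in[0,1]^m$, and the *approval* utilities, for which $u_i\in\{0,1\}^m$. Every utility in the class satisfies
$$0\le\nabla U(z)\cdot z\le U(z)\le1,\qquad |U(z)-U(z')|\le|z-z'|.\tag{1}$$

### 2.2 Mechanism Design for Public Goods

A mechanism $M$ maps reported utilities to a random allocation.

**Definition 3 (Truthfulness).** $M$ is *$\eta$-truthful* if no agent can raise her expected utility by more than $\eta$ by misreporting, whatever the others report. It is *asymptotically truthful* if $\eta\to0$ as $n\to\infty$.

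**Definition 4 (Approximate core).** An allocation $z$ is in the *$\alpha$-core* if there are no coalition $A$ and allocation $z'\in\mathcal Z$ with $(|A|/n)U_i(z')\ge U_i(z)+\alpha$ for all $i\in A$, with at least one inequality strict.

The definitions in [16] also allow multiplicative errors. Since utilities are at most $1$, those errors can be absorbed into the additive ones. Our lower bounds therefore apply to those definitions too.

Fix $\upsilon=\alpha/4$. Define the smoothed Nash welfare, its first-order gap, and a slack term:
$$\Phi(z)=\frac1n\sum_i\log(U_i(z)+\upsilon),\quad G(z)=\max_{z'\in\mathcal Z}\nabla\Phi(z)\cdot(z'-z),\quad S(z)=\frac1n\sum_i\frac{\upsilon}{U_i(z)+\upsilon}.$$
The next lemma is the usual core certificate [10, 16], with the term $S$ retained.

**Lemma 5.** *For all $z,z'\in\mathcal Z$,*
$$\frac1n\sum_i\frac{U_i(z')}{U_i(z)+\upsilon}\le1+G(z)-S(z).\tag{2}$$
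*If $G(z)-S(z)\le2\upsilon$, then $z$ is in the $\alpha$-core.*

*Proof.* Inequality (2) follows from $U_i(z')\le U_i(z)+\nabla U_i(z)\cdot(z'-z)$. If $A$ blocks with $z'$, then each $i\in A$ has
$$\frac{U_i(z')}{U_i(z)+\upsilon}\ge\frac n{|A|}\left(1+\frac{3\upsilon}{U_i(z)+\upsilon}\right)>\frac n{|A|}(1+2\upsilon).$$
Summing over $A$ contradicts (2). ∎

### 2.3 Differential Privacy

$M$ is *$(\epsilon,\delta)$-DP* if $\mathbb P[M(u)\in O]\le e^\epsilon\mathbb P[M(u')\in O]+\delta$ for all events $O$ and all profiles $u,u'$ that differ in one report. The same inequality then holds for expectations of $[0,1]$-valued functions. Privacy parameters add under adaptive composition [8].

**Exponential mechanism [8, 20].** Let $q$ be a function on a finite set $Y$ that changes by at most $\Delta$ when one report changes. Sampling $y$ with probability proportional to $e^{-\epsilon q(y)/(2\Delta)}$ is $(\epsilon,0)$-DP. With probability at least $1-\beta$, the sample has $q(y)\le\min q+(2\Delta/\epsilon)\log(|Y|/\beta)$.

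**Freedman's inequality [11].** Let $\xi_t$ be martingale differences with $|\xi_t|\le b$, and let $W$ be the sum of their conditional variances. Then
$$\mathbb P\Big[\big|\textstyle\sum_t\xi_t\big|\ge s\text{ and }W\le v\Big]\le2\exp\left(-\dfrac{s^2}{2v+2bs/3}\right).$$

## 3 Algorithms

We describe the private local search first, then the private mechanisms for few items, and finally the truthful mechanism.

### 3.1 Private Local Search

Set
$$K=\max\{\kappa,\lceil10/\upsilon\rceil\},\qquad T=\lceil4K\log(4n/\upsilon^2)\rceil,\qquad\lambda=\frac{20K\log(m^2K)}{\upsilon n}.$$
A *grid vector* is a nonnegative vector whose coordinates are multiples of $1/(mK^2)$.

Given a grid vector $z\in\mathcal Z$, place intervals of lengths $z_1,\dots,z_m$ consecutively in $[0,1]$, starting at $0$. The $k$th *slot* $r_k$ is the vector that records the overlap of each item with $[(k-1)/K,k/K]$. Thus $\sum_kr_k=z$ and $|r_k|\le1/K$.

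A *refill* of slot $k$ is a grid vector $y$ with $|y|\le1/K$ and $c(z-r_k+y)\le s$. Since $|z-r_k|\le1-1/K$, every refill gives $z-r_k+y\in\mathcal Z$.

> **Algorithm 1: Private local search**
>
> 1. Set $z^{(0)}=0$.
> 2. For $t=0,\dots,T-1$:
>    - Choose one of the $K$ slots of $z^{(t)}$ uniformly, and call it $r^{(t)}$.
>    - Choose a refill $y^{(t)}=y$ of this slot with probability proportional to
>    $$(m^2K)^{-|\operatorname{supp}y|}\exp\big(\lambda n\nabla\Phi(z^{(t)})\cdot y\big).$$
>    - Set $z^{(t+1)}=z^{(t)}-r^{(t)}+y^{(t)}$.
> 3. Choose $t\in\{0,\dots,T-1\}$ with probability proportional to $\exp\big(-\epsilon\upsilon n\,(G-S)(z^{(t)})/8\big)$, and output $z^{(t)}$.

### 3.2 Few Items

When $m$ is small, we score an allocation by counting agents:
$$d(z)=\sup_{z'\in\mathcal Z,\ p\in[0,1]}\Big(\#\{i:pU_i(z')>U_i(z)+\alpha/2\}-pn\Big).$$

> **Algorithm 2.** Run the exponential mechanism with score $d$ on the points of $\mathcal Z$ whose coordinates are multiples of $\upsilon/m$.

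This takes time exponential in $m$. For linear utilities we instead use objective perturbation [7], applied to the weights of a logarithmic barrier. Let
$$F_u(z)=n\Phi(z)+\sum_j\log(s_j/c-z_j)+\log(1-|z|).$$

> **Algorithm 3.** Draw $w_1,\dots,w_m$ independently from the Laplace distribution with mean $\bar w=16\Lambda/\epsilon$ and scale $4/\epsilon$. If some $w_j\le0$, output $0$. Otherwise, output the maximizer of $F_u(z)+\sum_jw_j\log z_j$.

### 3.3 Truthfulness without Privacy

Let $H(z)$ be the Shannon entropy of $(1-|z|,z_1,\dots,z_m)$, and let $\tau=\upsilon n/\log(m+1)$.

> **Algorithm 4.** Output the maximizer of $n\Phi+\tau H$ over $\mathcal Z$.

### 3.4 Discussion

A step of local search may improve the objective by only about $\upsilon/K$, which suggests that about $K/\upsilon$ steps are needed. Algorithm 1 uses only $\tilde O(K)$. The reason is that $S$ bounds the second-order error of a step. Whenever the certificate of Lemma 5 fails, $G$ exceeds $S$, and the search converges geometrically.

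One agent can change the gradient of $n\Phi$ by $1/\upsilon$, so standard composition over these steps would still be too expensive. However, she can strongly influence a step only when her utility is low and the refill is likely to raise it. Her log-utility therefore limits her total influence. This way of accounting for privacy originates with Gupta et al. [13].

## 4 Analysis

We prove the privacy and core guarantees of Algorithm 1, and then treat the other algorithms. In Sections 4.1 and 4.2, assume
$$n\ge C\Lambda^2\frac{\sqrt{\kappa+1/\alpha}}{\epsilon\alpha^{3/2}}.\tag{3}$$
Then $\log(m^2K)$, $\log(1/\upsilon)$, $\log T$, and $T/K$ are all $O(\Lambda)$, with constants independent of $C$.

Both guarantees use one inequality. For a utility $U$, put $\psi(z)=\log(U(z)+\upsilon-1/K)$. Since $K\upsilon\ge10$, the range of $\psi$ has length at most $\log(2/\upsilon)$.

**Lemma 6.** *Let $r$ be a slot of $z$ and $y$ a refill. With $a=\nabla U(z)$ and $D=U(z)+\upsilon$,*
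$$\psi(z-r+y)-\psi(z)\ge\frac{a\cdot(y-r)}D-\frac{3\,a\cdot r}{KD^2}-\frac2{K^2D}.$$

*Proof.* Let $\rho=U(z)-U(z-r)$ and $\sigma=U(z-r+y)-U(z-r)$. Both lie in $[0,1/K]$, so $B=U(z-r+y)+\upsilon-1/K$ lies in $[D-2/K,D]$. Using $\log x\ge1-1/x$ and $KD\ge10$, the left side is at least
$$\frac{\sigma-\rho}B\ge\frac\sigma D-\frac\rho{D-2/K}\ge\frac{\sigma-\rho}D-\frac{3\rho}{KD^2}.$$
Since $y,r\ge0$, we have $\|y-r\|_2^2\le2/K^2$. Smoothness gives $\sigma-\rho\ge a\cdot(y-r)-1/K^2$ and $\rho\le a\cdot r+1/(2K^2)$. Substituting proves the claim. ∎

### 4.1 Privacy

**Lemma 7.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* The *transcript* is the sequence of slot indices and refills. Fix all reports but one. Let $Q$ be the law of the transcript when the remaining agent reports $U$, and let $P$ be its law when she reports the zero function. We show that, under each of $P$ and $Q$,
$$\mathbb P\big[|\log(Q/P)|>\epsilon/4\big]\le\delta/4.\tag{4}$$

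Fix one of these two laws. Let $a_t=\nabla U(z^{(t)})$ and $D_t=U(z^{(t)})+\upsilon$, and put
$$x_t=\lambda\frac{a_t\cdot y^{(t)}}{D_t}\in[0,b],\qquad b=\frac\lambda{K\upsilon}.$$
Let $\mu_t$ be the conditional mean of $x_t$, given the past and the current slot. By (3),
$$b\le\sqrt{b\lambda}=\frac{20\sqrt K\log(m^2K)}{\upsilon^{3/2}n}=O\left(\frac{\epsilon}{C\Lambda}\right).\tag{5}$$

*The agent's total influence.* Lemma 6 gives
$$\frac{x_t}\lambda\le\psi(z^{(t+1)})-\psi(z^{(t)})+\frac{2a_t\cdot r^{(t)}}{D_t}+\frac1K.$$
By (1), the variable $a_t\cdot r^{(t)}/D_t$ lies in $[0,1]$ and has mean at most $1/K$ given the past. We have $e^x\le1+2x$ on $[0,1]$. By Markov's inequality, the sum of these variables is therefore at most $2T/K+\log(16/\delta)$, except with probability $\delta/16$. On this event, telescoping gives $\sum_tx_t=O(\lambda\Lambda)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(\sum_t(\mu_t/2-x_t)/b)$ is a supermartingale. Hence $\sum_t\mu_t\le2\sum_tx_t+2b\log(16/\delta)$, except with probability $\delta/16$. Combining these bounds with (5), except with probability $\delta/8$ we have
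$$b\sum_t\mu_t\le v,\qquad\text{where }v=O(b\lambda\Lambda)=O\left(\frac{\epsilon^2}{C^2\Lambda}\right)\text{ is deterministic.}\tag{6}$$

*The likelihood ratio.* Write $\mathbb E_P$ and $\mathbb E_Q$ for conditional expectations over the $t$th refill, and put $\zeta_t=\log\mathbb E_Pe^{x_t}$. Then $\log(Q/P)=\sum_t(x_t-\zeta_t)$. Moreover,
$$\mathbb E_Px_t\le\zeta_t\le\mathbb E_Qx_t\le e^b\,\mathbb E_Px_t.$$
The first inequality is Jensen's, the second is nonnegativity of relative entropy, and the third follows from $e^{x_t-\zeta_t}\le e^b$. As $b\le1$, we get $|\zeta_t-\mu_t|\le2b\mu_t$ under either law.

When (6) holds, $\sum_t|\zeta_t-\mu_t|\le2v\le\epsilon/8$. The martingale differences $x_t-\mu_t$ are bounded by $b$ and have conditional variances at most $b\mu_t$. By Freedman's inequality, the probability that (6) holds and $|\sum_t(x_t-\mu_t)|>\epsilon/8$ is at most $2e^{-\Omega(C\Lambda)}\le\delta/8$. This proves (4).

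Now let $Q'$ be the law for another report. Applying (4) twice, for every event $O$,
$$Q(O)\le e^{\epsilon/4}P(O)+\delta/4\le e^{\epsilon/2}Q'(O)+\delta.$$
So the transcript is $(\epsilon/2,\delta)$-DP.

Finally, $G-S$ is a maximum over $z'$ of averages of one term per agent. By (1), each term lies in $[-1,1/\upsilon]$. Thus $G-S$ has sensitivity at most $2/(\upsilon n)$, and Step 3 is $(\epsilon/2,0)$-DP given the transcript. ∎

### 4.2 Approximate Core

We first show that a sparse allocation can be split into refills of small average support.

**Lemma 8.** *Let $z,v\in\mathcal Z$ be grid vectors with $|\operatorname{supp}v|\le\kappa+1$. There are refills $y_1,\dots,y_K$ of the respective slots of $z$ with $\sum_ky_k=v$ and $\sum_k|\operatorname{supp}y_k|\le4K$.*

*Proof.* Let $w=\min\{z,v\}$, coordinatewise. Split $w$ into grid vectors $w_k\le r_k$. The $K-1$ slot boundaries cut the intervals of the items in $\operatorname{supp}v$ into at most $\kappa+K$ pieces. Hence $\sum_k|\operatorname{supp}w_k|\le\kappa+K$.

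The spare capacities $1/K-|w_k|$ sum to $1-|w|\ge|v-w|$. Fill them in order with $v-w$, one item after another. This gives grid vectors $e_k$ whose supports also have total size at most $\kappa+K$.

Put $y_k=w_k+e_k$. Then $|y_k|\le1/K$ and $z-r_k+y_k\le z+v-w=\max\{z,v\}\le s/c$. ∎

**Lemma 9.** *Algorithm 1 returns an $\alpha$-core outcome with probability at least $1-1/n$.*

*Proof.* Consider one step from $z$. Take a vertex attaining $G(z)$, and round it down to a grid vector $v$. The entries of $\nabla\Phi$ are at most $1/\upsilon$, so
$$\nabla\Phi(z)\cdot(v-z)\ge G(z)-\frac1{K^2\upsilon}\ge G(z)-\frac\upsilon4.$$
Split $v$ into refills $y_k$ by Lemma 8.

The weights $\pi(y)=(m^2K)^{-|\operatorname{supp}y|}$ sum to at most $(1+1/m)^m\le e$, because each coordinate has at most $mK$ nonzero values. For any function $f$, the distribution $p=\pi e^f/Z$, with normalizing constant $Z$, therefore satisfies
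$$\mathbb E_pf=\log Z+\mathbb E_p\log(p/\pi)\ge\log Z-1\ge f(y_k)+\log\pi(y_k)-1.$$
Take $f(y)=\lambda n\nabla\Phi(z)\cdot y$ and average over $k$. The chosen slot $r$ and refill $y$ satisfy
$$K\,\mathbb E[\nabla\Phi(z)\cdot(y-r)]\ge G(z)-\frac\upsilon4-\frac{K(4\log(m^2K)+1)}{\lambda n}\ge G(z)-\frac\upsilon2.$$

Let $\Psi$ be the average of the agents' functions $\psi$. In Lemma 6 we have $\mathbb E[a\cdot r]\le D/K$. The two error terms thus have total expectation at most $5/(K^2D)\le\upsilon/(2KD)$. Averaging over agents,
$$K\,\mathbb E[\Psi(z-r+y)-\Psi(z)]\ge G(z)-\frac{S(z)+\upsilon}2.\tag{7}$$

Put $\Gamma(z)=\max_{\mathcal Z}\Psi-\Psi(z)+\upsilon$, which lies in $[\upsilon,2/\upsilon]$. Since $\log\frac D{D-1/K}\le\frac\upsilon{9D}$, we have $0\le\Phi-\Psi\le S/9$. Concavity of $\Phi$ then gives $\Gamma\le G+S/9+\upsilon$.

Call $z$ *bad* if $G(z)>S(z)+\upsilon$. For bad $z$, the right side of (7) is at least $G(z)/2\ge\Gamma(z)/4$. Hence
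$$\mathbb E\,\Gamma(z-r+y)\le\left(1-\frac1{4K}\right)\Gamma(z).$$
Iterating this bound on the event that all earlier iterates are bad gives
$$\upsilon\,\mathbb P[z^{(0)},\dots,z^{(T-1)}\text{ are all bad}]\le\frac2\upsilon e^{-T/(4K)}\le\frac\upsilon{2n}.$$

So, except with probability $1/(2n)$, some iterate has $G-S\le\upsilon$. Except with a further probability $1/(2n)$, Step 3 loses at most $8\log(2nT)/(\epsilon\upsilon n)$, which is at most $\upsilon$ by (3). Lemma 5 completes the proof. ∎

### 4.3 Few Items

The next lemma is proved in Appendix A. Together with Lemmas 7 and 9, it gives the privacy and core guarantees in Theorem 1(a).

**Lemma 10.** *If $n\ge Cm\Lambda/(\epsilon\alpha)$, then Algorithm 2 is $(\epsilon,0)$-DP and returns an $\alpha$-core outcome with probability at least $1-1/n$. For linear utilities, Algorithm 3 is $(\epsilon,\delta)$-DP, has the same core guarantee, and can be implemented in polynomial time.*

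### 4.4 Asymptotic Truthfulness

The argument is a form of the stability of regularized optimization [4]. The property of Nash welfare that we use is $\nabla\log(U+\upsilon)(z)\cdot z\le1$, which holds however small $\upsilon$ is.

*Proof of Theorem 2(a).* We use a standard optimality condition. If $z$ maximizes $F+f$ on $\mathcal Z$, with $F$ concave and $f$ differentiable, then $z$ also maximizes $z'\mapsto F(z')+\nabla f(z)\cdot z'$.

With $F=\tau H$ and $f=n\Phi$, this gives $nG(z)\le\tau\log(m+1)=\upsilon n$. By Lemma 5, the outcome is in the $\alpha$-core.

Now fix an agent. Let $F$ be the objective without her term, and let $z^\circ$ maximize $F$. By Pinsker's inequality, $F$ is $\tau$-strongly concave in $\ell_1$. Let $z$ be the outcome when she reports an arbitrary $U'$, and put $f=\log(U'+\upsilon)$. Optimality of $z^\circ$ and of $z$ gives
$$F(z^\circ)-F(z)\ge\tfrac\tau2|z-z^\circ|^2,\qquad F(z)-F(z^\circ)+\nabla f(z)\cdot(z-z^\circ)\ge\tfrac\tau2|z-z^\circ|^2.$$
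Adding these and using (1), we get $\tau|z-z^\circ|^2\le\nabla f(z)\cdot z\le1$.

Under any report, her true utility $U$ is therefore at most $U(z^\circ)+\tau^{-1/2}$. Under the truthful report it is at least $U(z^\circ)$, since otherwise $z^\circ$ would have a larger objective value. Her gain is at most $\tau^{-1/2}=\eta$. ∎

### 4.5 Computational Complexity

We count real arithmetic operations, elementary random draws, and evaluations of utilities and gradients.

In Algorithm 1, the weight of a refill is a product over items. The only constraint that couples the items is that a refill contains at most $mK$ grid units. Dynamic programming over items and units therefore samples a refill in $O(m^3K^2)$ operations. Computing $G$ is a fractional knapsack problem. There are $O(K\Lambda)$ iterations, so the running time is polynomial. This completes the proof of Theorem 1(a).

Algorithm 4 solves a strongly concave program. Solving it to $\ell_1$ accuracy $\zeta$ takes polynomial time, and adds at most $\zeta$ to $\alpha$ and $2\zeta$ to $\eta$.

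*Remark (Committees).* Suppose all sizes are $c/k$, with $k\ge40$, and take $\alpha=40/k$. Then $K=k$, and the vertices of $\mathcal Z$ lie on the grid of step $1/k$. The proofs apply unchanged on this coarser grid, where no item is partially funded. Thus $O(\Lambda^2k^2/\epsilon)$ voters suffice to privately elect a committee in the $(40/k)$-core. For large $k$, $m\ge Ck$, and $\delta\le1/(Cn)$, the instance in Section 5.1 shows that $\Omega(k^2/\epsilon)$ are necessary.

## 5 Lower Bounds

Both constructions use large *blocs* and a small set of *swing agents*. Items come in colors, and each bloc values only its own color. Swing agents ignore color and care about other features of the items. A poorly served bloc can recruit dissatisfied swing agents by offering those features in its own color.

### 5.1 Privacy: Proof of Theorem 1(b)

**The instance.** Let $B=10^7$. Choose a constant $L\ge2$ such that the maximum of $L$ independent $\mathrm{Beta}(1,B)$ variables has mean at least $31/32$. Put
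$$k=\min\left\{\kappa,\left\lfloor\frac m{2L}\right\rfloor\right\},\qquad g_0=\left\lfloor\min\left\{\frac m{2L},\frac1{16\alpha}\right\}\right\rfloor,\qquad N_0=\lceil4\alpha n\rceil,$$
$$g=\min\{g_0,N_0\},\quad t=\lceil N_0/g\rceil,\quad N=gt,\quad\theta=\frac1{\max\{g,k\}},\quad\ell=\left\lfloor\frac1{g\theta}\right\rfloor.$$
Then $4\alpha n\le N\le2N_0-1\le n$ and $1/2\le g\ell\theta\le1$. Every item has size $c/k$.

There are $N$ swing agents, in $g$ groups of $t$. Each group has its own $\ell$ batches of $L$ *projects*. Each project appears as two items, one in each of two colors. This uses $2g\ell L\le m$ items, and nobody approves the others. The remaining agents form two blocs, of sizes $h_1,h_2$ differing by at most one. Bloc $b$ approves all items of color $b$.

For each project $j$, independently draw $p_j\sim\mathrm{Beta}(1,B)$. Each swing agent $i$ approves both copies of each project $j$ of her group independently with probability $p_j$. Let $X_i$ be the indicator vector of the projects she approves.

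**Lemma 11.** *Let $y$ be a probability vector on projects with entries at most $\theta$. If $z$ is in the $\alpha$-core, then at least $N/4$ swing agents have $U_i(z)\ge X_i\cdot y/2-\alpha$.*

*Proof.* Some color $b$ receives at most $(h_b+N/2)/n$, since these two numbers sum to $1$. Suppose that more than $N/2+\alpha n$ swing agents violate the inequality. Together with bloc $b$, they form a coalition whose share of the population is at least $1/2$ and exceeds $(h_b+N/2)/n+\alpha$. This coalition blocks by funding $y$ in color $b$. Hence at least $N/2-\alpha n\ge N/4$ swing agents satisfy the inequality. ∎

Suppose an $(\epsilon,\delta)$-DP mechanism succeeds with probability at least $1/2$ on every approval profile. Let $x_j$ be the total mass that it gives to project $j$, truncated at $2\theta$. Define
$$\hat V=\frac1t\,\mathbb E\sum_iX_i\cdot x,\qquad V=\mathbb E[p\cdot x]\le1,$$
where the sum is over swing agents. We show that the core forces $\hat V$ to be large. We then apply the fingerprinting argument of Steinke and Ullman [22], which we give in full.

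**Fairness makes $\hat V$ large.** Let $y$ put mass $\theta$ on the project with the largest $p_j$ in each batch. Spread the remaining mass over other projects, at most $\theta$ on each.

By Markov's inequality, with probability at least $15/16$ a given swing agent approves at least half of her group's $\ell$ best projects. In that case $X_i\cdot y\ge\ell\theta/2\ge1/(4g)$. By Lemma 11, in expectation at least $N/8-N/16$ swing agents have
$$U_i(z)\ge\frac1{8g}-\alpha\ge\frac1{16g}.$$
These agents also have $X_i\cdot x\ge1/(16g)$. Indeed, either $\theta=1/k$ and truncation has no effect, or the truncation level is $2/g$. Therefore
$$\hat V\ge1/256.\tag{8}$$

**Privacy makes $\hat V$ close to $V$.** For agent $i$ in group $h$, let $Z_i=\sum_j(X_{ij}-p_j)x_j\in[-1,1]$, with the sum over that group's projects. Define $Z_i'$ by the same formula, but compute $x$ after replacing her report by an independent copy given $p$. Then
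$$\mathbb EZ_i'=0,\qquad\mathbb E(Z_i')^2\le2\theta V_h,$$
where $V_h$ is the contribution of group $h$'s projects to $V$. Condition on $p$ and both profiles, apply DP to the positive and negative parts of $Z_i$, and average. This gives
$$\mathbb EZ_i\le\sinh(\epsilon)\,\mathbb E|Z_i'|+2\delta\le2\epsilon\sqrt{\theta V_h}+2\delta.$$
Summing, and using Cauchy–Schwarz and $g\theta\le1/\ell$, we get
$$\hat V-V\le2\epsilon\sqrt{V/\ell}+2g\delta.\tag{9}$$

**Small groups make $V$ small.** Given the reports, $x$ is independent of $p$, and $p_j$ has mean $(1+\sum_iX_{ij})/(1+B+t)$. Thus $(1+B+t)V=\mathbb E|x|+t\hat V$, and so
$$(1+B)V\le1+t(\hat V-V).\tag{10}$$

Suppose $t\le\sqrt\ell/\epsilon$. Since $N\delta\le1/C\le10^{-3}$, inequality (9) gives $t(\hat V-V)\le2\sqrt V+0.002$. By (10), $V\le4/B$. Then $\hat V\le V+2\sqrt V+0.002<1/256$, contradicting (8).

Hence $t>\sqrt\ell/\epsilon\ge1$. It follows that $t\ge2$ and $g=g_0$, and
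$$4\alpha n>N_0-1\ge g(t-1)\ge\frac{g\sqrt\ell}{2\epsilon}\ge\frac{\sqrt{g\max\{g,k\}/2}}{2\epsilon}.$$
If $g=\lfloor m/(2L)\rfloor$, the right side is $\Omega(m/\epsilon)$. Otherwise $g=\Omega(1/\alpha)$. As $k=\Omega(\kappa)$, the right side is then $\Omega\big(\sqrt{(\kappa+1/\alpha)/\alpha}\,/\epsilon\big)$. In both cases $n=\Omega(n^*)$. ∎

### 5.2 Truthfulness: Proof of Theorem 2(b)

We embed up to $\Theta(\log m)$ independent two-party bargaining problems in one instance. Fix $\gamma=10^{-4}$.

**One bargaining problem.** Two parties buy a bundle $y\in\mathbb R^3_{\ge0}$. Their true value vectors are $(1,0,3/4)$ and $(0,1,3/4)$. A party *lies* by reporting $3/8$ in place of $3/4$.

Given reports $w_1,w_2$, call $y$ *stable* if there are no nonempty $J\subseteq\{1,2\}$ and $y'\ge0$ with
$$|y'|\le(1-\gamma)|J|/2,\qquad w_i\cdot y'\ge w_i\cdot y+\gamma\quad\text{for all }i\in J.\tag{11}$$
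Put $D(y)=|y|-1+3\gamma$.

**Lemma 12.** *A stable bundle has $D(y)>0$. If exactly one party lies, her true value for a stable bundle is at least $4/5-3\gamma-18D(y)$.*

*Proof.* Write $D=D(y)$. If $D\le0$, then $y'=y+(\gamma,\gamma,0)$ satisfies (11) with $J=\{1,2\}$.

By symmetry, suppose that party 1 lies. Stability for $J=\{1\}$ gives $y_1+3y_3/8>(1-3\gamma)/2$. Also, $y_1<3D$ or $y_2<6D$. Otherwise, $y'=y+(\gamma-3D,\gamma-6D,8D)$ would satisfy (11) with $J=\{1,2\}$.

If $y_2<6D$, then $y_1+y_3>1-3\gamma-5D$, so
$$y_1+\tfrac34y_3=\tfrac25\big(y_1+\tfrac38y_3\big)+\tfrac35(y_1+y_3)\ge\tfrac45-3\gamma-3D.$$
If $y_1<3D$, then $(1-3\gamma)/2<\frac58y_1+\frac38|y|$ implies $1<3\gamma+18D$. The claimed bound is then negative. ∎

**The instance.** We may assume $\alpha\ge1/n$, since raising $\alpha$ to $1/n$ weakens the hypothesis and leaves the claimed bound unchanged. Put
$$B=4/\gamma^2,\quad R=2B,\quad g=\min\{\lfloor\log_4(m/B)\rfloor,\lceil\alpha n\rceil\},\quad t=\lceil B^2\alpha n/g\rceil,\quad f=2gt/n.$$
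For large $C$, we have $g\ge1$, $\alpha\le\gamma/R$, and $2B^2\alpha\le f\le4B^2\alpha\le1/R$.

There are $g$ *teams*, each with two parties of $t$ swing agents. The other agents form $B$ blocs, as equal in size as possible. The population share $\beta_b$ of bloc $b$ satisfies $\beta_b\ge(1-f)/B-\alpha\ge1/R$.

The items are pairs $(b,v)$ with $b\in\{1,\dots,B\}$ and $v\in\{0,1,2,3\}^g$. Any further items have no value. The utilities are as follows.

- Bloc $b$ values $(b,v)$ at $1-fR|\operatorname{supp}v|/g$, which lies in $[0,1]$. It values other colors at $0$.
- A member of team $h$ with value vector $w$ values $(b,v)$ at the $v_h$th entry of $w$, or at $0$ if $v_h=0$.

For an allocation $z$ and $o\in\{1,2,3\}$, let $y^h_o$ be $R$ times the mass of the items with $v_h=o$. A member of team $h$ then has utility $w\cdot y^h/R$.

**Lemma 13.** *Suppose the members of each party either all tell the truth or all lie. If $z$ is in the $\alpha$-core of the reported profile, then $\frac1g\sum_h|y^h|\le1+\gamma$, and at most $\gamma g$ of the bundles $y^h$ are unstable.*

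*Proof.* Let $U_b$ be the utility of bloc $b$. By construction,
$$\sum_bU_b(z)\le1-\frac fg\sum_h|y^h|.$$
Bloc $b$ does not block with item $(b,0)$, so $U_b(z)\ge\beta_b-\alpha$. Summing over $b$ gives $\frac1g\sum_h|y^h|\le1+B\alpha/f\le1+\gamma$.

For each unstable team $h$, choose $J_h$ and $y'^h$ as in (11), and let $\sigma=\sum_h|J_h|/(2g)$. Choose a bloc $b$ with $U_b(z)\le1/B$. This bloc and the chosen parties form a coalition with population share $p=\beta_b+f\sigma\ge1/R$.

Let $z'$ be the following distribution on items of color $b$. The coordinates $v_h$ are independent. For an unstable team, $v_h=o\ne0$ with probability $y'^h_o/(Rp)$. For a stable team, $v_h=0$.

Under the reported utilities, every swing agent in the coalition has $pU_i(z')\ge U_i(z)+\gamma/R\ge U_i(z)+\alpha$. For the bloc,
$$pU_b(z')=p-\frac fg\sum_h|y'^h|\ge\beta_b+\gamma f\sigma.$$
The coalition does not block, so $\beta_b+\gamma f\sigma\le1/B+\alpha$. Hence $\gamma f\sigma\le f/B+2\alpha\le2f/B$. The fraction of unstable teams is at most $2\sigma\le4/(\gamma B)=\gamma$. ∎

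**A profitable lie.** Put each team independently and uniformly in one of three states: nobody lies, party 1 lies, or party 2 lies. Run the mechanism, choose a team $h$ uniformly, and set
$$E=\max\{D(y^h),0\}+\mathbf 1[y^h\text{ is unstable}].$$

If the outcome is in the $\alpha$-core, Lemma 13 shows that $D(y^h)$ has average at most $4\gamma$ over teams. Also, $D\ge-1$, and $D$ is negative only for unstable bundles. The average of $E$ is therefore at most $6\gamma$. For every outcome, $E\le R+1$. For large $C$ we conclude that $\mathbb E[E]\le7\gamma$. Conditional on any one state of team $h$, the mean of $E$ is at most $21\gamma$.

The two parties' true values for $y^h$ sum to at most $\frac32|y^h|\le\frac32(1+E)$. When nobody in team $h$ lies, the expectation of this sum is thus at most $3/2+32\gamma$.

By Lemma 12, a lying party's true value is at least $4/5-3\gamma-18E$. This also holds for unstable bundles, since then $E\ge1$. Its expected value is thus at least $4/5-381\gamma$. The two parties' expected gains from lying therefore sum to at least $1/10-794\gamma>1/50$.

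On the other hand, fix $h$ and the states of the other teams, and switch the $t$ members of one party to the lie one at a time. They have the same true utility, and each switch raises its expectation by at most $\eta$. Each party's gain in bundle value is therefore at most $Rt\eta$. Thus $\eta\ge1/(100Rt)$. Since $t=O(\max\{1,\alpha n/\log m\})$, the theorem follows. ∎

## 6 Related Works

**Fair and truthful allocation of public goods.** The closest works are those of Fain, Goel, and Munagala [9] and Kananian, Sujanani, and Zahedi [16]. We take the model and the asymptotic question from the latter. Algorithm 2 follows the former in using the exponential mechanism, with a different score.

Exact truthfulness conflicts with efficiency and fairness [5, 14]. Aziz, Lederer, and Vollen [1] show that the Nash rule has incentive ratio $2$, and that this is optimal within several classes of rules. Theorem 2(b) concerns additive gains and allows approximate fairness and randomization. Birrell and Pass [3] study approximate strategyproofness for ordinal voting.

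**Computing the core.** Local search on smoothed Nash welfare was used by Fain, Munagala, and Shah [10] to find approximate core outcomes for indivisible goods. It is closely related to local search for proportional approval voting [2]. Kroer and Peters [18] and Pyne and Verma [21] study the core in which a coalition receives a share of the capacity. For linear utilities that notion is at least as demanding as ours, so our lower bounds apply to it as well.

**Differentially private optimization and voting.** Gupta et al. [13] charge the privacy loss of a greedy algorithm to each agent's realized gains, and Ghazi et al. [12] develop this idea further. In Lemma 7, utility can also decrease, and a variance bound gives the square-root dependence on $K$. Algorithm 1 also resembles private Frank–Wolfe [23].

Fingerprinting lower bounds for DP are due to Bun, Ullman, and Vadhan [6]. The Beta-prior argument for private selection is from [22]. Our contribution in Section 5.1 is the reduction from selection to the core. Li et al. [19] and Kehne, Schmidt-Kraepelin, and Sornat [17] study private committee rules with proportionality guarantees.

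## 7 Conclusion

We determined the optimal core error under differential privacy up to logarithmic factors, and the threshold at which asymptotic truthfulness becomes possible. The two requirements differ exponentially in the number of items that they can support.

Three questions remain open. Theorem 2 leaves a quadratic gap in the rate at which $\eta$ can vanish. We do not have a polynomial-time mechanism with the optimal rate for nonlinear utilities when $m<1/\alpha$. Finally, our upper bounds do not cover the capacity-based core when item sizes bind.

## A Omitted Proofs

### A.1 Proof of Lemma 10 for Algorithm 2

The score $d$ has sensitivity $1$, which gives privacy.

Let $z^*$ maximize $\Phi$, so that $G(z^*)=0$. By (2), for all $z'$ and $p$, at most $pn$ agents have $pU_i(z')>U_i(z^*)+\upsilon$. Rounding $z^*$ down to multiples of $\upsilon/m$ costs each agent at most $\upsilon$. The rounded point therefore has $d\le0$. With probability at least $1-1/n$, the output satisfies
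$$d(z)\le\frac2\epsilon\big(m\log(1+m/\upsilon)+\log n\big)<\frac{\alpha n}3.$$

Suppose that $A$ blocks $z$ with $z'$. Then $|A|/n\ge\alpha$. For $p=|A|/n-\alpha/3$, every $i\in A$ has $pU_i(z')\ge U_i(z)+2\alpha/3$. Thus $d(z)\ge\alpha n/3$, a contradiction. ∎

### A.2 Proof of Lemma 10 for Algorithm 3

Call $w$ *typical* if $\|w-\bar w\mathbf 1\|_\infty\le\bar w/4$. This fails with probability at most $me^{-\Lambda}\le\delta/n$. For $w>0$, the objective is strictly concave and tends to $-\infty$ at the boundary of $\mathcal Z$. It therefore has a unique interior maximizer $z$.

*Core.* If $h$ is affine and nonnegative on $\mathcal Z$ with $h(z)>0$, the derivative of $\log h$ at $z$ in any direction $z'-z$, with $z'\in\mathcal Z$, is at least $-1$. First-order optimality thus gives $nG(z)\le\sum_jw_j+m+1$. For typical $w$, this is at most $22m\Lambda/\epsilon\le2\upsilon n$. Lemma 5 applies.

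*Privacy.* The maximizer is characterized by $w=W_u(z)$, where $W_{u,j}(z)=-z_j\partial_jF_u(z)$. Let $\nu$ be the density of $w$. By a change of variables, wherever $W_u(z)>0$ the output has density
$$\nu(W_u(z))\frac{\det J_u(z)}{\prod_jz_j},\qquad J_u=\operatorname{diag}(W_u)-\operatorname{diag}(z)\,\nabla^2F_u\,\operatorname{diag}(z)\succeq\operatorname{diag}(W_u).$$

For agent $i$, define $p_j=u_{ij}z_j/(u_i\cdot z+\upsilon)$, so that $|p|\le1$. She contributes $-p$ to $W_u$ and $pp^T-\operatorname{diag}(p)$ to $J_u$. For adjacent profiles $u,u'$, it follows that $|W_u-W_{u'}|\le2$ and that $J_u-J_{u'}$ has trace norm at most $4$.

If $W_u(z)$ is typical, every entry of $W_{u'}(z)$ is at least $\bar w/2$. Concavity of $\log\det$ gives
$$\log\frac{\det J_u}{\det J_{u'}}\le\operatorname{tr}\big(J_{u'}^{-1}(J_u-J_{u'})\big)\le\frac8{\bar w}\le\frac\epsilon2.$$
Also, $\nu(W_u)/\nu(W_{u'})\le e^{\epsilon/2}$. The density ratio is therefore at most $e^\epsilon$ outside an event of probability at most $\delta$.

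*Running time.* We handle inexact optimization by adding a little noise, as in [15]. Use the parameters $\alpha/2$ and $\delta/2$, and let $\zeta=\alpha/(4m)$. Compute the maximizer to $\ell_1$ accuracy $\zeta\delta/4$. This takes polynomial time by strong concavity, provided that we output $0$ for atypical $w$. Then add uniform noise from $[-\zeta,\zeta]^m$ and project onto $\mathcal Z$.

The resulting law is within total variation distance $\delta/8+\delta/(2n)$ of the same noisy post-processing of Algorithm 3. Since $n\ge C$, we have $\delta/2+(1+e)(\delta/8+\delta/(2n))\le\delta$, so the implementation is $(\epsilon,\delta)$-DP. For typical $w$, the output is within $\ell_1$ distance $2m\zeta=\alpha/2$ of an $(\alpha/2)$-core outcome. By (1), it is in the $\alpha$-core. ∎
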